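# Limits of Variable Screening for High Dimensional Time Series: The Signal Exponents 1/4 and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent observations, Sure Independence Screening (SIS) can retain signals of size $n^{-\kappa}$ for every $\kappa<1/2$. Yousuf [18] extended SIS to time series, at the price of a restriction on the number of active variables. We show that such a restriction is unavoidable and find its sharp form. We consider linear models with light tails, summable functional dependence measures and a well conditioned design whose precision matrix has bounded absolute row sums. There are up to $n^{2\kappa}$ active variables, $p/n\to\infty$, $\log p=n^{o(1)}$, and at most $n$ variables may be retained. The critical exponent for sure screening is then $\kappa=1/4$ for marginal methods and $\kappa=1/3$ for arbitrary methods. Beyond these values we determine the minimax number of missed variables up to a factor $n^{o(1)}$. SIS and the thresholded Lasso attain the two limits. The lower bounds use nonlinear stationary processes with identity covariance matrix, and hold even if a small fixed fraction of all variables is retained. For $1/4<\kappa<3/10$ and identity covariance, the adaptive Lasso is uniformly sign consistent on its own, and loses this property after any marginal screening step.

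## 1. Introduction

Forecasting problems in macroeconomics and finance often involve many more candidate series than time points. A common first step is to discard most of the candidates by a cheap rule. An active variable discarded at this step cannot be recovered later, so it is important to know how weak a signal the step can be trusted to keep.

We work with the linear model
$$Y_t=x_t^T\beta+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where $x_t=(X_{t1},\dots,X_{tp})^T$ and the active set $\mathcal M_*=\{j:\beta_j\neq0\}$ has at most $s$ elements. A rule $\hat{\mathcal M}$ has the sure screening property if $P(\mathcal M_*\subset\hat{\mathcal M})\to1$. SIS, due to Fan and Lv [6], ranks the covariates by their marginal regression coefficients. For independent observations it allows marginal signals of size $n^{-\kappa}$ with any $\kappa<1/2$.

Yousuf [18] analyzed SIS for time series, using the functional dependence measure of Wu [16] and the inequalities of [17]. He also proposed generalized least squares screening (GLSS), and studied the adaptive Lasso [21] as a second stage. His bound for SIS under light tails is exponential in a power of $n^{1/2-\kappa}/s$. The factor $s$ enters through a union bound, so one might expect a better proof, or a better method, to remove it. Later work on dependent data includes partial distance correlation screening [19] and bootstrap tests based on marginal regressions [10].

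Necessary conditions for support recovery, and comparisons of marginal regression with the Lasso, are available for independent errors [7, 8]. With an independent Gaussian design and comparable coefficients, marginal regression needs of order $s\log p$ observations at a bounded signal to noise ratio [7]. A lower bound for screening lists in continuous time regression is given in [20].

The work closest to our second lower bound is that of Chen, Li, Tian and Zhu [5]. They show that sup-norm recovery at the noise level needs about $s^2$ observations if the noise may be chosen after seeing the design. Terms of order $s/n$ also arise in confidence intervals when the design covariance is unknown [4], and in the bias of least squares with weakly exogenous regressors [13]. These results do not say whether a long list can contain the active set when the data come from a stationary, short range dependent process.

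In this work we answer that question under the dependence condition of [18]. Let the signals be at least $n^{-\kappa}$ and let $s=\lfloor n^\sigma\rfloor$. For a well conditioned design, a bounded response variance forces the number of active variables to be $O(n^{2\kappa})$, so we take $0<\sigma\le2\kappa<1$. Under Conditions A–C and D$_0$ below, with $p/n\to\infty$, $\log p=n^{o(1)}$ and lists of size at most $n$, we prove the following.

| Methods | Boundary for sure screening | Minimax number missed beyond it | Critical $\kappa$ when $\sigma=2\kappa$ |
|---|---|---|---|
| Marginal | $\sigma+2\kappa=1$ | $n^{\sigma+2\kappa-1+o(1)}$ | $1/4$ |
| Arbitrary | $\sigma+\kappa=1$ | $n^{2\sigma+2\kappa-2+o(1)}$ | $1/3$ |

For independent observations satisfying the same conditions, SIS succeeds throughout this range. Both boundaries are therefore caused by temporal dependence.

Section 2 gives the assumptions, Section 3 the lower bounds, and Section 4 the matching upper bounds. Section 5 treats the two stage adaptive Lasso, and Section 6 lists what remains open. All proofs are in the appendix.

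## 2. Preliminaries

We assume $(x_t,\epsilon_t)=F(\dots,\eta_{t-1},\eta_t)$, where the $\eta_t$ are iid random vectors and $F$ is measurable. As in [18], the process may depend on $n$. Write $X_{t0}=\epsilon_t$, and let $X^*_{ij}$ be $X_{ij}$ with $\eta_0$ replaced by an independent copy. The functional dependence measures are
$$\delta_q(X_{ij})=\|X_{ij}-X_{ij}^*\|_q,\qquad \Phi_{l,q}=\sum_{i\ge l}\ \max_{0\le j\le p}\delta_q(X_{ij}).$$

Let $\Sigma=\mathrm{cov}(x_t)$, $\hat\Sigma=n^{-1}\sum_tx_tx_t^T$ and $\rho_j=E(X_{tj}Y_t)/E(X_{tj}^2)$. The sample version of $\rho_j$ is $\hat\rho_j=\sum_tX_{tj}Y_t/\sum_tX_{tj}^2$. We write $|\cdot|_q$ for vector norms, $\|A\|_2$ for the spectral norm of a matrix and $\|A\|_\infty$ for its maximum absolute row sum. Throughout, $n,p\ge3$, and $K\ge5$ and $a\ge1/2$ are fixed.

**Condition A**: $|\mathcal M_*|\le s$, and $\min(|\rho_j|,|\beta_j|)\ge\mu$ for $j\in\mathcal M_*$.

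**Condition B**: $E(\epsilon_t)=E(X_{tj})=E(X_{tj}\epsilon_t)=0$ and $\mathrm{Var}(X_{tj})=1$ for $1\le j\le p$, and $\mathrm{Var}(Y_t)\le K$.

**Condition C**: $\|\Sigma\|_2\le K$ and $\|\Sigma^{-1}\|_\infty\le K$.

**Condition D$_\alpha$**: $\Phi_{l,q}\le Kq^a(l+1)^{-\alpha}$ for all $q\ge2$ and $l\ge0$.

Let $\mathcal P_\alpha(s,\mu)$ be the class of models satisfying all four conditions. Condition D$_0$ is Condition D of [18], with one tail exponent for the covariates and the errors. Taking $\alpha>0$ adds polynomial decay. Condition C and the lower bound on $|\beta_j|$ are not assumed in the screening theorems of [18]. They ensure that our lower bounds are not due to collinearity or to negligible coefficients.

A *rule* is any data dependent, possibly randomized, set $\hat{\mathcal M}\subset\{1,\dots,p\}$. It is *marginal* if it gives covariate $j$ a score computed from $(X_{tj},Y_t)_{t\le n}$ and retains an initial segment of the resulting ranking. Ties are broken by index, and the length of the segment may depend on all the data. SIS, GLSS, and screening by rank or distance correlation are marginal.

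## 3. Lower Bounds with Dependent Observations

In Theorems 1 and 2 we fix $\delta\in(0,1)$ and $\alpha\ge0$, and assume
$$n\ge n_0,\qquad 2\le s\le\min(n,\ \mu^{-2},\ p/2).$$
The constants $n_0$ and $c>0$ depend only on $\delta$ and $\alpha$.

### 3.1 Marginal screening

**Theorem 1.** *Let $k$ be an integer with*
$$1\le k\le c\min\Big(s,\ \frac{s}{n^{1+2\alpha}\mu^2}\Big).$$
*For every marginal rule there is a model in $\mathcal P_\alpha(s,\mu)$ for which*
$$P\big(|\hat{\mathcal M}|\le cp\ \text{ and }\ |\mathcal M_*\setminus\hat{\mathcal M}|<k/2\big)\le\delta.\tag{2}$$
*In this model $\Sigma=I_p$, and the errors are iid $N(0,1)$ and independent of the covariate process.*

The example uses a slowly varying regime that is unlikely to appear in the sample, as in the "peso problem" of economics [11]. Condition D$_0$ allows this regime to shift each correlation by order $n^{-1/2}$. Added over order $s$ active covariates with coefficients of order $s^{-1/2}$, the shifts cancel a marginal signal of size $\sqrt{s/n}$.

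Theorem 1 applies to GLSS. The guarantee for GLSS in [18] rests on additional assumptions about the marginal errors $Y_t-\rho_jX_{tj}$, and the theorem shows that some additional assumption is needed.

### 3.2 Arbitrary screening

**Theorem 2.** *Let $k$ be an integer with*
$$1\le k\le c\min\Big(s,\ \frac{s^2}{n^{2+4\alpha}\mu^2\log^2n}\Big).$$
*For every rule there is a model in $\mathcal P_\alpha(s,\mu)$ with $\Sigma=I_p$ for which (2) holds.*

The rule may know $\Sigma$, $s$ and $\mu$, and may use unlimited computation. The proof constructs a prior under which, outside a rare event, the whole sample is independent of the positions of $k$ active variables. Here the errors depend on the covariates while being uncorrelated with them, which Condition B and [18] both permit.

Under the assumptions of [18] alone, failure occurs earlier.

**Proposition 3.** *Fix $\kappa\in(0,1/2)$ and $\delta\in(0,1)$. There are $c,C>0$ such that for all large $n$, all $p\ge n$ and every rule, some model satisfies*
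$$P(\mathcal M_*\subset\hat{\mathcal M},\ |\hat{\mathcal M}|\le cp)\le\delta$$
*and has the following properties:*

*(i) $|\mathcal M_*|\le Cn^{1/2-\kappa}$, $|\beta|_\infty\le1$, and $|\rho_j|\ge n^{-\kappa}$ for $j\in\mathcal M_*$.*

*(ii) Condition D$_0$ holds, $\Sigma$ is nonsingular, all variables are centered with variance at most 5, and the errors are iid $N(0,1)$ and independent of the covariates.*

Theorem 2 of [18] allows $s$ up to $n^{1/2-\kappa}$ divided by a power of $\log(np)$. Thus no method improves that range by more than logarithmic factors without further assumptions. The example has one very small coefficient, which is why Condition A also bounds $|\beta_j|$ from below.

## 4. Matching Upper Bounds

For an integer $r\ge1$ let $\mathcal B_r=\{v:|v|_2\le1,\ |v|_1\le\sqrt r\}$, and define
$$|z|_{(r)}=\sup_{v\in\mathcal B_r}v^Tz,\qquad\|A\|_{(r)}=\sup_{u,v\in\mathcal B_r}u^TAv.$$
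Put $\lambda_n=(\log np)^{c_1}/\sqrt n$, where $c_1=c_1(K,a)$ is sufficiently large.

**Lemma 1.** *Assume Conditions B and D$_0$, and $\|\Sigma\|_2\le K$. With probability at least $1-(np)^{-2}$,*
$$\Big|\frac1n\sum_tx_t\epsilon_t\Big|_\infty\le\lambda_n\qquad\text{and}\qquad\|\hat\Sigma-\Sigma\|_{(r)}\le\lambda_n\sqrt r\quad\text{for all }1\le r\le n.$$

For independent rows, bounds of this type go back to Rudelson and Vershynin [15]. Versions for dependent data appear in [1, 12]. We need one that involves only the dependence measures of single coordinates, so we include a proof. Entrywise bounds would give $\lambda_nr$, which is too weak to match Section 3.

Let $\hat\beta$ minimize $(2n)^{-1}\sum_t(Y_t-x_t^Tb)^2+2\lambda_n|b|_1$, and set
$$\hat{\mathcal M}_{\rm SIS}=\{j:|\hat\rho_j|\ge\mu/2\},\qquad\hat{\mathcal M}_{\rm L}=\{j:|\hat\beta_j|\ge\mu/2\}.$$

**Theorem 4.** *There is $C=C(K)$ with the following property. If $s\mu^2\le1$ and $\mu\ge C\lambda_n$, then for every model in $\mathcal P_0(s,\mu)$, with probability at least $1-(np)^{-1}$:*

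*(i) $|\hat{\mathcal M}_{\rm SIS}|\le C\mu^{-2}$ and $|\mathcal M_*\setminus\hat{\mathcal M}_{\rm SIS}|\le Cs\lambda_n^2/\mu^2$.*

*(ii) $|\hat{\mathcal M}_{\rm L}|\le2s$ and $|\mathcal M_*\,\triangle\,\hat{\mathcal M}_{\rm L}|\le Cs^2\lambda_n^4/\mu^2$.*

*(iii) If the vectors $(x_t,\epsilon_t)$ are also iid, then $\mathcal M_*\subset\hat{\mathcal M}_{\rm SIS}$.*

For $\alpha=0$, parts (i) and (ii) agree with Theorems 1 and 2 up to powers of $\log(np)$.

**Corollary 5.** *Let $\mu=n^{-\kappa}$ and $s=\lfloor n^\sigma\rfloor$ with $0<\sigma\le2\kappa<1$. Assume $p/n\to\infty$ and $\log p=n^{o(1)}$. Consider rules that retain at most $n$ variables, and take worst cases over $\mathcal P_0(s,\mu)$.*

*(i) If $\sigma+2\kappa<1$, SIS has the sure screening property uniformly. If $\sigma+2\kappa>1$, every sequence of marginal rules has $\inf P(\mathcal M_*\subset\hat{\mathcal M})\to0$, and*
$$\inf_{\hat{\mathcal M}\text{ marginal}}\ \sup E|\mathcal M_*\setminus\hat{\mathcal M}|=n^{\sigma+2\kappa-1+o(1)}.$$

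*(ii) If $\sigma+\kappa<1$, the thresholded Lasso has the sure screening property uniformly. If $\sigma+\kappa>1$, every sequence of rules has $\inf P(\mathcal M_*\subset\hat{\mathcal M})\to0$, and*
$$\inf_{\hat{\mathcal M}}\ \sup E|\mathcal M_*\setminus\hat{\mathcal M}|=n^{2\sigma+2\kappa-2+o(1)}.$$

When $\sigma+\kappa<1$, the thresholded Lasso recovers $\mathcal M_*$ exactly with probability tending to one. Allowing a list of size $n$, or of any size $o(p)$, therefore does not move the boundary.

## 5. Screening Before the Adaptive Lasso

With $\hat\beta$ as initial estimate, the adaptive Lasso $\tilde\beta$ minimizes
$$\frac1{2n}\sum_t(Y_t-x_t^Tb)^2+\lambda_n\mu\sum_j\frac{|b_j|}{|\hat\beta_j|},$$
where $b_j=0$ whenever $\hat\beta_j=0$. For bounded sparsity, the bounds in Section 5 of [18] favor screening first when $\kappa<1/4$, and the comparison is left open for larger $\kappa$. When the sparsity grows, screening first can be strictly worse.

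**Corollary 6.** *In the setting of Corollary 5, let $\sigma=2\kappa$ and $1/4<\kappa<3/10$, and consider the models in $\mathcal P_0(s,\mu)$ with $\Sigma=I_p$.*

*(i) $\inf P(\mathrm{sgn}\,\tilde\beta=\mathrm{sgn}\,\beta)\to1$.*

*(ii) For every estimator supported on the output of a marginal rule that retains $o(p)$ variables, the corresponding infimum tends to 0.*

## 6. Discussion

Under summable functional dependence, SIS is minimax optimal among marginal rules up to logarithmic factors. It is polynomially worse than the best rule, which in turn falls short of what is possible with independent data.

The examples are nonlinear and have weak memory extending over $n$ lags. The obstructions persist under slow polynomial decay. In the setting of Corollary 5 with $\sigma=2\kappa$ and Condition D$_\alpha$, Theorem 1 rules out marginal screening for $\kappa>1/4+\alpha/2$. Theorem 2 rules out all screening for $\kappa>(1+2\alpha)/3$. We do not claim that these values are sharp for $\alpha>0$, and we have not optimized the logarithms. We also give no analogue of Theorem 2 for errors independent of the covariates.

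## 7. Appendix

### 7.1 Proofs of the Lower Bounds

**A rare regime.** Let $\varsigma_t$ be iid uniform signs and $Q_t=n^{-1/2}\sum_{i=1}^n\varsigma_{t-i}$. Put
$$\phi(v)=\min\big\{(v-\sqrt{32/\delta})_+,\,1\big\},\qquad H_t=\phi(Q_t)/E\phi(Q_t).$$
By the central limit theorem, $1/E\phi(Q_t)\le B$ for $n\ge n_0$, where $B=B(\delta)$. Hence $EH_t=1$, $0\le H_t\le B$ and $h:=EH_t^2\in[1,B]$. Changing one sign changes $H_t$ by at most $2B/\sqrt n$.

For $1\le t\le n$, each $\sqrt nQ_t$ is a difference of two partial sums of the same $2n-1$ signs. Kolmogorov's maximal inequality gives
$$P(H_1=\dots=H_n=0)\ge1-\delta/4.\tag{3}$$
Let $c_0=c_0(\delta,\alpha)>0$ be sufficiently small, and put
$$\tau=c_0n^{-1/2-\alpha},\qquad\gamma=\tau/(2\sqrt{\log n}).$$

**A linear filter.** Let $f(z)=1-\gamma^2\sum_{0<|l|<n}z^l$ on the unit circle. The coefficients of $1-f$ have absolute sum at most $2n\gamma^2\le1/2$. Thus $\log f=\sum_lf_lz^l$ with real $f_l=f_{-l}$ and $\sum|f_l|\le-\log(1-2n\gamma^2)$. Define
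$$A(z)=\exp\Big(f_0/2+\sum_{l>0}f_lz^l\Big)=\sum_{i\ge0}a_iz^i.$$
Then $A(z)A(1/z)=f(z)$ and
$$\sum_{i\ge1}|a_i|\le(1-2n\gamma^2)^{-1/2}-1\le2n\gamma^2.\tag{4}$$
Also $a_i=0$ for $i\ge n$, because $1/A(1/z)$ contains no positive powers of $z$.

Let $Z_t$ be iid $N(0,I_m)$, where $m=\lceil s/2\rceil$, and put $\chi_t=\sum_ia_iZ_{t-i}$. The coordinates of $\chi_t$ are independent Gaussian processes. Each has variance 1 and autocovariance $-\gamma^2$ at lags $1,\dots,n-1$.

**Two models.** Let $S=\{1,\dots,m\}$ and $T=\{m+1,\dots,p\}$. Choose $J\subset T$ with $|J|=k$, and a nonzero $u\in\mathbb R^m$ with $|u|_\infty\le\tau$. Write $|u|=|u|_2$, so that $|u|\le c_0$. Let $e_t$ and $X_{tj}$, $j\in T$, be iid $N(0,1)$, and take these variables, $(Z_t)$ and $(\varsigma_t)$ mutually independent.

In *Model I*, set $\theta=0$ and
$$R_t=k^{-1/2}\sum_{j\in J}X_{tj},\qquad\xi_t=Z_t,\qquad\epsilon_t=e_t.$$
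In *Model II*, set $\theta=1$, $r_k=\sqrt{2/(\pi k)}$ and
$$R_t=\mathrm{sgn}\sum_{j\in J}X_{tj},\qquad\xi_t=R_t\chi_t,\qquad\epsilon_t=e_t+u^T\xi_t+|u|^2\Big(R_t-r_k\sum_{j\in J}X_{tj}\Big).$$
In both models let $\zeta_t=u^T\xi_t/|u|$, and define the covariates in $S$ by
$$x_{tS}=\xi_t+u\,(R_t-H_tG_t),\qquad G_t=R_t+\theta(1-\nu)e_t+\frac{\nu}{|u|}\zeta_t.\tag{5}$$

**Lemma 2.** *In each model there is $\nu\in[0,2h|u|^2]$ such that all variables are centered, $\Sigma=I_p$, $E(x_t\epsilon_t)=0$, $\mathrm{Var}(\epsilon_t)\le3/2$, and Condition D$_\alpha$ holds.*

*Proof.* At a fixed time, $\xi_t\sim N(0,I_m)$, and $\xi_t$, $x_{tT}$, $e_t$, $H_t$ are independent. Also $R_t$ is a function of $x_{tT}$ with mean 0 and variance 1. So all variables are centered.

The component of $x_{tS}$ orthogonal to $u$ equals that of $\xi_t$. It is independent of $(\zeta_t,x_{tT},e_t,H_t)$. The coordinate of $x_{tS}$ along $u/|u|$ is
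$$V_t=(1-\nu H_t)\zeta_t+|u|(1-H_t)R_t-\theta|u|(1-\nu)H_te_t,$$
and
$$EV_t^2=1-2\nu+h\nu^2+|u|^2(h-1)+\theta h|u|^2(1-\nu)^2.$$
This is at least 1 at $\nu=0$. At $\nu=2h|u|^2$ it is at most $1-2h|u|^2+4h^3|u|^4\le1$, for $c_0$ small. Choose $\nu$ between these values with $EV_t^2=1$. Since $EH_t=1$, $V_t$ is uncorrelated with $x_{tT}$. Hence $\Sigma=I_p$.

In Model I the errors are independent of the covariates. In Model II, $E(R_tX_{tj})=r_k1\{j\in J\}$ for $j\in T$, so $E(x_{tT}\epsilon_t)=0$. Moreover,
$$E(V_t\epsilon_t)=(1-\nu)|u|-|u|(1-\nu)=0,\qquad\mathrm{Var}(\epsilon_t)\le1+|u|^2+|u|^4\le3/2.$$

It remains to bound the dependence measures, with $\eta_t=(Z_t,x_{tT},e_t,\varsigma_t)$. A standard normal variable has $L^q$ norm at most $\sqrt q$. For small $c_0$ we have $\nu/|u|\le1$, so $\|G_t\|_q\le3\sqrt q$ and $\|X_{tj}\|_q\le2\sqrt q$ for $0\le j\le p$. Lag 0 therefore contributes at most $4\sqrt q$, and lags beyond $n$ contribute nothing.

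Resampling the innovation at lag $i\in[1,n]$ leaves $x_{tT}$, $R_t$ and $e_t$ unchanged. It moves $\xi_{tj}$ and $\zeta_t$ by at most $2|a_i|\sqrt q$ in $L^q$, and moves $H_t$ by at most $2B/\sqrt n$. Consequently
$$\max_j\delta_q(X_{ij})\le\sqrt q\,\big(4|a_i|+6B\tau/\sqrt n\big).$$
By (4), the sum over $1\le i\le n$ is at most $\sqrt q\,(8c_0^2+6Bc_0)n^{-\alpha}\le\sqrt q\,(n+1)^{-\alpha}$. Thus $\Phi_{l,q}\le5\sqrt q\,(l+1)^{-\alpha}$ for all $l\ge0$. ∎

We take $c\le\delta/16$, so that $m+k\le s$. Suppose $J$ is a uniform $k$-subset of $T$, independent of a random set $\mathcal A$. Since $|T|\ge p/2$, Markov's inequality gives
$$P\big(|\mathcal A|\le cp,\ |J\cap\mathcal A|>k/2\big)\le4c.\tag{6}$$

**Proof of Theorem 1.** Use Model I with $u=-\tau\mathbf 1$. Set $\beta_S=m^{-1/2}\mathbf 1$, $\beta_j=\tau\sqrt{m/k}$ for $j\in J$, and $\beta_j=0$ otherwise. Since $\Sigma=I_p$, we have $\rho_j=\beta_j$. The bound on $k$ and $m\le\mu^{-2}$ give Condition A, for $c$ small. Also $\mathrm{Var}(Y_t)=2+m\tau^2\le3$. By Lemma 2 the model lies in $\mathcal P_\alpha(s,\mu)$.

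On the event in (3), for all $t\le n$,
$$Y_t=m^{-1/2}\mathbf 1^TZ_t-\tau\sqrt m\,R_t+\tau\sqrt m\,R_t+e_t=m^{-1/2}\mathbf 1^TZ_t+e_t=:Y_t^0.$$
Draw $J$ uniformly. Let $\mathcal A$ consist of the $\lfloor cp\rfloor$ best ranked members of $T$, with scores computed from $Y^0$. It is independent of $J$.

On the event in (3), $|\hat{\mathcal M}|\le cp$ implies $\hat{\mathcal M}\cap T\subset\mathcal A$. By (3) and (6), the probability in (2), averaged over $J$, is at most $\delta/4+4c\le\delta$. Some $J$ therefore satisfies (2). ∎

**Proof of Theorem 2.** Use Model II. With $b=\frac32m^{-1/2}\mathbf 1$, set
$$\beta_S=b-u,\qquad\beta_j=r_k|u|^2\quad(j\in J),\qquad\beta_j=0\quad\text{otherwise}.$$
Call $u$ admissible if $|u|_\infty\le\tau$ and $|u|^2\ge m\gamma^2/25$. For admissible $u$, the coefficients in $S$ are at least $m^{-1/2}\ge\mu$. Those in $J$ are at least $r_km\tau^2/(100\log n)$, which is at least $\mu$ by the bound on $k$, for $c$ small. Also $\mathrm{Var}(Y_t)\le(3/2+c_0)^2+c_0^4+3/2\le5$. So the model lies in $\mathcal P_\alpha(s,\mu)$.

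On the event in (3), substituting (5) into (1) gives
$$x_{tS}=R_t(\chi_t+u),\qquad Y_t=b^Tx_{tS}+e_t,\qquad t\le n.\tag{7}$$
For every $u$, admissible or not, let $\mathcal D^0$ be the data set defined by (7) and $(x_{tT})_{t\le n}$.

Now draw $J$ uniformly and $u\sim N(0,\gamma^2I_m)$, independently of each other and of the innovations. The variance of $u$ cancels the negative autocovariances of $\chi$. Hence $\chi_1+u,\dots,\chi_n+u$ are iid $N(0,(1+\gamma^2)I_m)$. They are independent of $J$ and $(x_{tT})$, and multiplying them by the signs $R_t$ preserves both facts. It follows that $\mathcal D^0$ is independent of $J$, so (6) applies to $\hat{\mathcal M}(\mathcal D^0)$.

We have $P(|u|_\infty>\tau)\le2m/n^2\le2/n$. The Chernoff bound for a chi-square variable gives $P(|u|^2<m\gamma^2/25)\le(e/25)^{m/2}<1/3$. So $u$ is admissible with probability at least $1/2$. The probability in (2), averaged over $J$ and admissible $u$, is then at most $2(\delta/4+4c)\le\delta$. Some admissible pair $(J,u)$ satisfies (2). ∎

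**Proof of Proposition 3.** Take $\alpha=0$, and let $m$ now be the smallest even integer with $m\tau\ge n^{-\kappa}$. Let $X_{tl}$ for $l>m$, $Z_{tl}$ for $l\le m$, and $\epsilon_t$ be iid $N(0,1)$, independent of $(H_t)$. Given $j>m+1$, put
$$X_{tl}=(-1)^lX_{t,m+1}+m^{-1/2}Z_{tl}+\tau H_tX_{tj}\quad(l\le m),\qquad Y_t=\sum_{l\le m+1}X_{tl}+\frac{X_{tj}}n+\epsilon_t.$$
Then $\rho_j=m\tau+1/n$, $|\rho_l|=1+o(1)$ for $l\le m+1$, and $\mathrm{Var}(Y_t)=3+o(1)$. The terms $Z_{tl}$ make $\Sigma$ nonsingular. Lag 0 contributes at most $4\sqrt q$ to $\Phi_{0,q}$, and the other lags contribute at most $2Bc_0\sqrt q\le\sqrt q$ in total.

Set $H_t=0$ for $t\le n$, which by (3) changes the law of the data by at most $\delta/4$ in total variation. Then delete $X_{tj}/n$ from $Y_t$. This costs $1/(2n)$ in Kullback–Leibler divergence, hence at most $n^{-1/2}$ in total variation. The resulting data do not involve $j$. Averaging over $j$ bounds the probability in question by $\delta/4+n^{-1/2}+2c\le\delta$. ∎

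### 7.2 Proofs of the Upper Bounds

From here on $q=4\lceil\log np\rceil$, and $A\lesssim B$ means $A\le(\log np)^{c'}B$ for some $c'=c'(K,a)$. Taking a maximum over polynomially many (in $np$) random variables increases an $L^q$ or $L^{2q}$ bound by at most a constant factor. We also use $\|X_{tj}\|_{q'}\le\Phi_{0,q'}$ for $q'\ge2$, which follows by writing the centered variable $X_{tj}$ as a sum of martingale differences.

**Proof of Theorem 4.** Work on the event of Lemma 1. Write $\lambda=\lambda_n$, $D=\hat\Sigma-\Sigma$ and $z=n^{-1}\sum_tx_t\epsilon_t$. The assumptions give $\lambda\sqrt s\le1/C$, and in particular $s\le n$. Considering the $s$ largest coordinates of a vector $v$ shows that
$$|v|_{(s)}<t\sqrt s\quad\Longrightarrow\quad\#\{j:|v_j|\ge t\}\le|v|_{(s)}^2/t^2<s.\tag{8}$$

(i) Since $\beta^T\Sigma\beta\le K$ and $\|\Sigma^{-1}\|_2\le\|\Sigma^{-1}\|_\infty\le K$, we have $|\beta|_2\le K$ and $|\Sigma\beta|_2\le K$. Hence $|D\beta|_{(s)}\le K\lambda\sqrt s$. Call $j$ bad if $|(D\beta)_j|\ge\mu/8$. By (8) there are at most $64K^2s\lambda^2/\mu^2<s$ bad indices.

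We have
$$\hat\rho_j=\frac{\rho_j+(D\beta)_j+z_j}{1+D_{jj}},\qquad|z_j|\le\mu/8,\qquad|D_{jj}|\le1/4.$$
An active index that is not bad is therefore selected. A selected index that is not bad has $|\rho_j|\ge\mu/8$, and there are at most $64K^2/\mu^2$ such indices.

(ii) Let $v=\hat\beta-\beta$. The usual basic inequality [2] reads
$$\tfrac12v^T\hat\Sigma v\le3\lambda|v_{\mathcal M_*}|_1-\lambda|v_{\mathcal M_*^c}|_1.$$
Thus $v\in4|v|_2\mathcal B_s$, and $v^T\hat\Sigma v\ge(K^{-1}-16\lambda\sqrt s)|v|_2^2\ge|v|_2^2/(2K)$. It follows that $|v|_2\le12K\lambda\sqrt s$.

The optimality conditions give $|\hat\Sigma v|_\infty\le3\lambda$. Condition C gives $\Sigma^{-1}\mathcal B_s\subset K\mathcal B_s$. Therefore
$$v=\Sigma^{-1}\hat\Sigma v-\Sigma^{-1}Dv,\qquad|\Sigma^{-1}\hat\Sigma v|_\infty\le3K\lambda\le\mu/4,\qquad|\Sigma^{-1}Dv|_{(s)}\le48K^2\lambda^2s.\tag{9}$$
A misclassified index has $|v_j|\ge\mu/2$, and so $|(\Sigma^{-1}Dv)_j|\ge\mu/4$. Both claims now follow from (8).

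(iii) Put $M_t=x_t^T\beta$ and $W_t=X_{tj}M_t$. Since $|\beta|_1\le K\sqrt s$, both $\|M_t\|_4$ and $\|W_t\|_q$ are $\lesssim\sqrt s$. By Hölder's inequality,
$$\|W_t\|_2\le\|X_{tj}\|_q\|M_t\|_2^{1-4/q}\|M_t\|_4^{4/q}\lesssim1.$$
Rosenthal's inequality bounds $\|\sum_t(W_t-EW_t)\|_q$ by an absolute constant times $q(\sqrt n\|W_1\|_2+n^{1/q}\|W_1\|_q)\lesssim\sqrt n$. Hence $|D\beta|_\infty\le\lambda$ with probability at least $1-(np)^{-2}$, and on this event no index is bad. ∎

**Proof of Corollary 5.** Here $\lambda_n=n^{-1/2+o(1)}$. Truncate each rule in Theorem 4 to its $n$ best ranked variables. For large $n$ this has no effect on the event of that theorem. The complement of that event adds at most $s/(np)$ to the expected number of missed variables. This proves the upper bounds.

For each fixed $\delta$, we have $n\le cp$ eventually. Theorems 1 and 2 with $k=1$ and arbitrary $\delta$ show that the worst case probabilities tend to zero. Taking $\delta=1/2$ and the largest permitted $k$ gives the lower bound $k/4$ for the expectations. ∎

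**Proof of Corollary 6.** Part (ii) follows from Theorem 1 with $k=1$. For (i), $\kappa<3/10$ gives $\lambda(1+\lambda s)^2=o(\mu)$. On the event of Lemma 1, (9) gives $|\hat\beta-\beta|_\infty\le C\lambda(1+\lambda s)\le\mu/2$.

Minimize the adaptive Lasso criterion over vectors supported on $\mathcal M_*$, and write the minimizer as $\beta+v$. Its optimality conditions give $|(\hat\Sigma v)_{\mathcal M_*}|_\infty\le3\lambda$. The active block of $\hat\Sigma$ has eigenvalues at least $1/2$. Hence $|v|_2\le6\lambda\sqrt s$ and $|Dv|_\infty\le6\lambda^2s$. Thus $|v|_\infty\le3\lambda+6\lambda^2s<\mu$, and the signs are correct.

For $j\notin\mathcal M_*$ and large $n$,
$$|z_j-(\hat\Sigma v)_j|\le\lambda(1+6\lambda s)<\lambda\mu/|\hat\beta_j|.$$
This strict inequality and the invertibility of the active block show that $\beta+v$ is the unique unrestricted minimizer. ∎

### 7.3 Deviation Bound for the Sample Covariance Matrix

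We first replace centering by Gaussian multipliers, using a variant of the Maurey–Pisier argument [14].

Let $F$ be a matrix valued function of $N$ iid innovations. Let $\omega_1,\dots,\omega_N$ be independent stationary processes on $\mathbb R$. Each is constant between the points of a unit rate Poisson process, and its values on different intervals are independent copies of an innovation. Put $f(x)=F(\omega_1(x_1),\dots,\omega_N(x_N))$. Let $g,w\sim N(0,I_N)$ be independent of each other and of $\omega$. We write $|\cdot|_{\rm F}$ for the Frobenius norm.

**Lemma 3.** *Let $M=\big\||F|_{\rm F}\big\|_{2q}<\infty$ and $0<\varepsilon<1/2$. For an absolute constant $C$,*
$$\big\|\,\|F-EF\|_{(r)}\big\|_q\le4\varepsilon M+Cq\log(N/\varepsilon)\ \sup_{h>0}\Big\|\,\big\|\sum_ig_iE_w[w_if(hw)]\big\|_{(r)}\Big\|_q.$$

*Proof.* The field $f_h(x)=E_wf(x+hw)$ is stationary. It is almost surely smooth, since by Fubini's theorem $|f|_{\rm F}$ is almost surely integrable against every Gaussian density. We have
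$$f_{\sqrt2h}(0)-f_h(0)=E_g\int_0^hg\cdot\nabla f_h(tg)\,dt,\qquad h\,\partial_if_h(0)=E_w[w_if(hw)].$$
By stationarity, $(g,\nabla f_h(tg))$ has the law of $(g,\nabla f_h(0))$. So the $L^q$ norm of this increment is at most the supremum in the statement.

Since $P(f(hw)\ne f(0))\le Nh$, Hölder's inequality gives
$$\big\||f_h(0)-f(0)|_{\rm F}\big\|_q\le2M(Nh)^{1/(2q)}.$$
Next let $w'$ be an independent copy of $w$. With probability at least $1-N/h$, a Poisson point separates $hw_i$ from $hw_i'$ for every $i$. Given this event, $f(hw)$ and $f(hw')$ are independent copies of $F$. Hence $E|f_h(0)-EF|_{\rm F}^2\le M^2N/h$. Interpolation between $L^2$ and $L^{2q}$ gives
$$\big\||f_h(0)-EF|_{\rm F}\big\|_q\le2M(N/h)^{1/(2q)}.$$
Now telescope from $h=\varepsilon^{2q}/N$ until $h\ge N\varepsilon^{-2q}$, and use $\|\cdot\|_{(r)}\le|\cdot|_{\rm F}$. ∎

To prove Lemma 1, append $\epsilon_t$ to $x_t$ as an extra coordinate. The covariance matrix still has norm at most $K$. Since $\|\cdot\|_{(1)}$ is the largest absolute entry, it suffices to bound $\|\hat\Sigma-\Sigma\|_{(r)}$ for the enlarged process, whose dimension we again call $p$. Fix $r\le n$.

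**Ordering the lags.** Put $d_i=\max_j\delta_{2q}(X_{ij})$, so that $\sum_id_i\lesssim1$. Choose nested sets $\Lambda_k$ consisting of $2^k$ lags with the largest $d_i$. Let $\Lambda_{-1}=\emptyset$ and $\Gamma_k=\Lambda_k\setminus\Lambda_{k-1}$. Define
$$x_t^k=E(x_t\mid\eta_{t-i},\ i\in\Lambda_k),\qquad x_t^{-1}=0.$$
Revealing the remaining innovations one at a time writes each coordinate of $x_t-x_t^k$ as a sum of martingale differences, with $L^{2q}$ norms at most $d_i$, $i\notin\Lambda_k$. Burkholder's inequality bounds the norm of this sum by $2q(\sum_{i\notin\Lambda_k}d_i^2)^{1/2}$. Since $d_i\lesssim2^{-k}$ outside $\Lambda_k$,
$$\Big\|\max_{t\le n}|x_t-x_t^k|_\infty\Big\|_{2q}\lesssim2^{-k/2}.\tag{10}$$
We use only $k\le k_*=\lceil2\log_2n\rceil$, so that $N\le2n^3$ innovations are involved. For a process $W$ and $I\subset\{1,\dots,n\}$, put
$$\mathcal R(W,I)=\sup_{v\in\mathcal B_r}\Big(\sum_{t\in I}(v^TW_t)^2\Big)^{1/2}.$$

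**Lemma 4.** *Fix $I$ and $0\le k\le k_*$. Let $U=x^k-x^{k-1}$, and let $W$ be one of $U$, $x^k$, $x^{k-1}$. For $0\le l\le k$, put $W^l=0$ in the first case and $W^l=x^{l-1}$ in the other two. Let $\mathcal R_l=\max_i\mathcal R(W^l,I\cap(i+\Gamma_l))$. Then*
$$\Big\|\,\big\|\sum_{t\in I}(U_tW_t^T-EU_tW_t^T)\big\|_{(r)}\Big\|_q\lesssim1+\sqrt r\,\|\mathcal R(W,I)\|_{2q}+\Big(\sqrt r+\max_l\|\mathcal R_l\|_{2q}\Big)\|\mathcal R(U,I)\|_{2q}.$$

*Proof.* All sums and maxima over $t$ are restricted to $I$. Write $\mathcal R_U=\mathcal R(U,I)$, $\mathcal R_W=\mathcal R(W,I)$, $b=\max_t|U_t|_\infty$ and $b_l=\max_t|W_t-W_t^l|_\infty$. By (10),
$$\|b\|_{2q}\lesssim2^{-k/2},\qquad\|b_l\|_{2q}\lesssim2^{-l/2}.\tag{11}$$

Apply Lemma 3 to $F=\sum_tU_tW_t^T$, with $M\lesssim np$ and $\varepsilon=1/(np)$. Fix $h$ and $\omega$, so that all variables become functions of $w$. Call a real array $\psi=(\psi_t)_{t\in I}$ *local* if $\psi_t$ depends only on $w_i$, $i\in t-\Lambda_k$. For such an array define
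$$z_i(\psi)=\sum_{t\in i+\Lambda_k}E_w[w_i\psi_tW_t],\qquad Z(\psi)=\Big|\sum_ig_iz_i(\psi)\Big|_{(r)}.$$
The terms with $t\notin i+\Lambda_k$ would vanish. We must therefore bound $\sup_{u\in\mathcal B_r}Z(Uu)$, where $(Uu)_t=U_t^Tu$.

*Step 1: the Lipschitz constant of $Z(\psi)$.* For any set of lags $\Gamma$ and real functions $f_t$, the Cauchy–Schwarz and Bessel inequalities give
$$\sum_i\Big(\sum_{t\in i+\Gamma}E_w[w_if_t]\Big)^2\le|\Gamma|\,E_w\sum_tf_t^2.\tag{12}$$
Take $f_t=\psi_tv^TW_t$ with $v\in\mathcal B_r$. The Lipschitz constant $\ell(\psi)$ of $g\mapsto Z(\psi)$ then satisfies
$$\ell(\psi)^2\le2^kE_w\big[|\psi|_\infty^2\mathcal R_W^2\big].\tag{13}$$

*Step 2: the mean of $Z(\psi)$.* Write $z_i(\psi)=\sum_{l\le k}(z_{il}'+z_{il}'')$, where
$$z_{il}'=\sum_{t\in i+\Gamma_l}E_w[w_i\psi_t(W_t-W_t^l)],\qquad z_{il}''=\sum_{t\in i+\Gamma_l}E_w[w_i\psi_tW_t^l].$$
By (12), each coordinate of $\sum_ig_iz_{il}'$ has variance at most $2^lE_w[b_l^2|\psi|_2^2]$. For this part we use $|\cdot|_{(r)}\le\sqrt r|\cdot|_\infty$ and the Gaussian maximal inequality.

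For the second part, $W_t^l$ does not depend on $w_j$, $j\in t-\Gamma_l$. So
$$z_{il}''=E_w\sum_{t\in i+\Gamma_l}\varphi_{ti}W_t^l,\qquad\varphi_{ti}=E_w[w_i\psi_t\mid w_j,\ j\notin t-\Gamma_l].$$
The conditional Bessel inequality gives $\sum_{i\in t-\Gamma_l}E_w\varphi_{ti}^2\le E_w\psi_t^2$. Hence
$$\sum_i|z_{il}''|_{(r)}^2\le E_w\mathcal R_l^2\ \sum_iE_w\sum_{t\in i+\Gamma_l}\varphi_{ti}^2\le E_w\mathcal R_l^2\ E_w|\psi|_2^2.$$

For any vectors $v_i$ we have $E_g|\sum g_iv_i|_{(r)}\lesssim(\sum|v_i|_{(r)}^2)^{1/2}$. To see this, split $v_i$ into its $r$ largest coordinates, with Euclidean norm at most $|v_i|_{(r)}$, and the rest, with sup norm at most $|v_i|_{(r)}/\sqrt r$. Bound the two Gaussian sums by $|\cdot|_2$ and $\sqrt r|\cdot|_\infty$ respectively. Altogether,
$$E_gZ(\psi)\lesssim\sum_{l\le k}\Big\{\big(r2^lE_w[b_l^2|\psi|_2^2]\big)^{1/2}+\big(E_w\mathcal R_l^2\ E_w|\psi|_2^2\big)^{1/2}\Big\}.\tag{14}$$

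*Step 3: chaining.* We use Maurey's sampling method at several scales, in the spirit of [3, 9]. Given $u\in\mathcal B_r$, take iid vectors with mean $u$, each equal to 0 or to $\pm\sqrt r$ times a coordinate vector. Let $u_\nu$ be the average of the first $2^\nu$ of them, and let $E_*$ denote expectation over this sampling. For $0\le\nu\le\nu_*=\lceil\log_2N\rceil$, define the local array
$$\psi_t^\nu=\mathrm{sgn}(U_t^Tu_\nu)\big(|U_t^Tu_\nu|-\theta_\nu|U_t|_\infty\big)_+,\qquad\theta_\nu=(10\,r2^{-\nu}\log n)^{1/2}.$$
Note that $\psi^0=0$.

Fix $w$. By Hoeffding's inequality, with probability at least $1-2n^{-4}$ over the sampling, we have $|\psi_t^\nu|\le|U_t^Tu|$ and $|\psi_t^\nu-U_t^Tu|\le2\theta_\nu b$ for all $t$. Both $|\psi_t^\nu|$ and $|U_t^Tu|$ are always at most $\sqrt r\,b$. Since $b\le\mathcal R_U$ and $2^\nu\le4n^3$,
$$E_*|\psi^\nu-Uu|_\infty^2\lesssim r2^{-\nu}b^2,\qquad E_*|\psi^\nu|_2^2\le3\mathcal R_U^2.\tag{15}$$

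Write $Uu=\sum_{\nu=1}^{\nu_*+1}\Delta^\nu$, where $\Delta^\nu=\psi^\nu-\psi^{\nu-1}$ and $\psi^{\nu_*+1}=Uu$. For $\nu\le\nu_*$, the array $\Delta^\nu$ lies in a family of at most $(2p+1)^{2^\nu}$ local arrays, and this family does not depend on $u$.

Gaussian concentration states that $P_g(Z(\psi)>E_gZ(\psi)+t\,\ell(\psi))\le e^{-t^2/2}$. A union bound gives nonnegative variables $\Xi_\nu$, with $L^q(g)$ norm $\lesssim2^{\nu/2}$, such that throughout the family
$$Z(\Delta^\nu)\le E_gZ(\Delta^\nu)+\Xi_\nu\,\ell(\Delta^\nu).$$
For $\nu=\nu_*+1$ the same holds with $\Xi_\nu=|g|_2$.

Sum over $\nu$, apply $E_*$, and use Jensen's inequality with (13)–(15). Uniformly in $u$,
$$Z(Uu)\lesssim\sum_{l\le k}\Big\{\big(r2^lE_w[b_l^2\mathcal R_U^2]\big)^{1/2}+\big(E_w\mathcal R_l^2\,E_w\mathcal R_U^2\big)^{1/2}\Big\}+\big(r2^kE_w[b^2\mathcal R_W^2]\big)^{1/2}\sum_\nu2^{-\nu/2}\Xi_\nu.$$
Take the $L^q$ norm in $g$ and then in $\omega$. Under $(\omega,w)$ the innovations have their original law. Jensen's inequality, the Cauchy–Schwarz inequality and (11) give the stated bound, uniformly in $h$. ∎

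**Proof of Lemma 1.** First apply Lemma 4 with $W=U$, so that $\mathcal R_l=0$. Since $\mathrm{cov}(U_t)\preceq\Sigma$, the finite number $y=\|\mathcal R(U,I)\|_{2q}$ satisfies $y^2\lesssim|I|+1+\sqrt r\,y$. Hence $y\lesssim\sqrt{|I|+r}$. Summing over the levels gives
$$\|\mathcal R(x^k,I)\|_{2q}\lesssim\sqrt{|I|+r}\qquad\text{for all }I\text{ and all }k\le k_*.$$

Now take $I=\{1,\dots,n\}$ and $W=x^k$ or $x^{k-1}$. The preceding bounds and (11) give
$$\|\mathcal R(W,I)\|_{2q}\lesssim\sqrt n,\qquad\|\mathcal R_l\|_{2q}\lesssim\sqrt{2^k+r},\qquad\|\mathcal R(U,I)\|_{2q}\lesssim\sqrt n\,\min\big(1,\sqrt{r2^{-k}}\big).$$
The bound in Lemma 4 is therefore $\lesssim\sqrt{nr}$. Sum over $k\le k_*$, using
$$x_t^k(x_t^k)^T-x_t^{k-1}(x_t^{k-1})^T=U_t(x_t^k)^T+x_t^{k-1}U_t^T.$$

By (10), replacing $x^{k_*}$ by $x$ changes the entries of the sample and population covariance matrices by $\lesssim1/n$, uniformly and in $L^q$. This contributes $\lesssim r/n$ to the norm $\|\cdot\|_{(r)}$. Consequently
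$$\big\|\,\|\hat\Sigma-\Sigma\|_{(r)}\big\|_q\lesssim\sqrt{r/n}.$$
Markov's inequality, with $e^{-q}\le(np)^{-4}$, and a union bound over $r\le n$ complete the proof. ∎
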